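# Stochastic Linear Quadratic Controls with Two Recursive Cost Functionals: Blow-Up of the Value at an Interior Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the sum of two recursive cost functionals with positive definite quadratic running costs, for a linear system driven by one Brownian motion. The sum may be infinite for every control although each term can be made finite. We study the value at distance $\delta$ from the critical discount rate, on a horizon $T$, when this threshold is interior, that is, set by a proper geometric mean of the two weights. Under a nondegeneracy condition, and for initial states outside a proper subspace, the logarithm of the value is asymptotic to $c/\sqrt\delta$ for $T=\infty$ and to $(3c^2T)^{1/3}$ for $\delta=0$. The constant $c$ is explicit in every state dimension. We also find the crossover between the two laws and the Pareto frontier on the same scale. Without the nondegeneracy condition, lower bounds of the same form hold.

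**Keywords.** Optimal linear quadratic control, recursive cost functional, weighted $L^2$-stabilizability, Riccati equation, Pareto frontier.

**AMS 2020 Mathematics Subject Classification.** 93E20, 49N10, 93E15, 60H10.

## 1 Introduction

Let $W(\cdot)$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F$. The *state equation*, denoted by $[A,C;B,D]$, is

$$dX(s)=[AX(s)+Bu(s)]ds+[CX(s)+Du(s)]dW(s),\qquad X(0)=x.\tag{1.1}$$

A *control* is an $\mathbb R^m$-valued, $\mathbb F$-progressively measurable process with locally square integrable paths. Given constants $E,F$ and a running cost $f\ge0$, the backward stochastic differential equation (BSDE, for short)

$$dY(s)=[EY(s)+FZ(s)-f(X(s),u(s))]ds+Z(s)dW(s)$$

defines a *recursive cost functional*. As in Li–Yong [15], we understand it through the representation $Y(0)=\mathbb E\int\mu(s)f(X(s),u(s))ds$, with the *weight*

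$$\mu(s)=e^{-(E+\frac12F^2)s-FW(s)}.\tag{1.2}$$

The system is *weighted $L^2$-stabilizable* for $\mu$ if some constant feedback $u=\Theta X$ makes $\mathbb E\int_0^\infty\mu|X|^2ds$ finite for all $x$. We shall attach two such costs to (1.1), under the following hypothesis.

**(H1)** $A,C\in\mathbb R^{n\times n}$ and $B,D\in\mathbb R^{n\times m}$. The functions $f_0,f_1$ are positive definite quadratic forms on $\mathbb R^{n+m}$. The weights $\mu_0,\mu_1$ have real parameters $(E_0,F_0)$ and $(E_1,F_1)$, with $F_0<F_1$.

For an additional discount rate $\delta$ and a horizon $T\in(0,\infty]$, put

$$J_i^{\delta,T}(x;u)=\mathbb E\int_0^Te^{-\delta s}\mu_i(s)f_i(X(s),u(s))ds,\qquad V^{\delta,T}(x)=\inf_u\big[J_0^{\delta,T}(x;u)+J_1^{\delta,T}(x;u)\big].\tag{1.3}$$

Recursive costs go back to Duffie–Epstein [7]. The linear quadratic (LQ, for short) problem with one such cost was solved by Li–Yong in a finite horizon [14] and in an infinite horizon [15]. Jumps and random coefficients were added in [18]. In [15], multiplication by $\sqrt\mu$ removes the weight, and the natural space of controls depends on $(E,F)$. This raises a question: *what does it cost to be admissible for two weights at once?* For $(E_0,F_0)=(0,0)$, it asks for the price of a control with finite recursive cost that also stabilizes the system in the ordinary sense. No multiplication removes both weights.

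The threshold for finiteness of $V^{\delta,\infty}$ is determined by the geometric means of $\mu_0$ and $\mu_1$ (Proposition 2.2). This is only a preliminary step, and it combines familiar ideas: Chernoff's geometric means of likelihoods [4], power means of beliefs [11], and slowly varying gains [6]. Related first-order questions are adaptive stabilizability among finitely many models [9] and the optimal exponential rate under multiplicative noise [10]. Our subject is the size of the value near the threshold, on which we know of no earlier result for two weights.

With one weight, the value blows up at most polynomially (Remark 2.3). With two weights it can be far larger. Suppose that the threshold is at $\delta=0$ and is set by a geometric mean with parameter $F_*\in(F_0,F_1)$. Under the nondegeneracy conditions (H3)–(H4) below, and for $x$ outside a proper subspace, Theorem 4.3 gives

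$$\log V^{\delta,\infty}(x)\sim\frac c{\sqrt\delta},\qquad \log V^{0,T}(x)\sim(3c^2T)^{1/3},\qquad c=\frac{\pi\nu}{\sqrt{2\kappa}}\,\frac{(F_*-F_0)(F_1-F_*)}{F_1-F_0},\tag{1.4}$$

together with all intermediate regimes. The numbers $\nu,\kappa$ come from one Lyapunov equation at the critical weight. Theorem 5.3 shows that lower bounds of this form hold at *every* interior threshold, with no nondegeneracy condition. It also shows that they are sharp when $D$ is invertible and the system is irreducible. Theorem 6.1 describes, under the assumptions of (1.4), how the blow-up can be divided between the two costs.

The exponents in (1.4) are those of fronts with a cutoff and of branching Brownian motion with absorption; see Kesten [12], Brunet–Derrida [3], Derrida–Simon [5], and the sharper results in [1, 2, 19]. There is a reason for this. For a scalar state with fully controlled noise and no control cost, the reciprocal of the Riccati solution satisfies an equation of Fisher–KPP type. We borrow from this literature the cosine profile on a slowly shrinking strip. For $n>1$ the Riccati equation is a quasilinear matrix system, for which we know no branching representation. We construct matrix subsolutions and supersolutions, using correctors in the manner of Evans [8]. The reduction in Section 5 is of Hautus type, and is related to the arguments of Sun [21] and Lü–Wang [17].

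Throughout, $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $K$ is a generic positive constant independent of $\delta$, $T$ and the control.

## 2 Interpolated Weights and the Threshold

For $F=(1-\alpha)F_0+\alpha F_1$, the geometric mean $\mu^F=\mu_0^{1-\alpha}\mu_1^\alpha$ is the weight (1.2) with parameters $(E(F),F)$, where

$$E(F)=(1-\alpha)E_0+\alpha E_1+\tfrac12(F-F_0)(F_1-F).$$

For $P\in\mathbb S^n$, Itô's formula shows that $\mu^F\langle PX,X\rangle$ has drift $\mu^F\mathcal Q_F(P)[X,u]$, with

$$\begin{aligned}\mathcal Q_F(P)[x,u]={}&2\langle Px,Ax+Bu\rangle+\langle P(Cx+Du),Cx+Du\rangle\\&-2F\langle Px,Cx+Du\rangle-E(F)\langle Px,x\rangle.\end{aligned}\tag{2.1}$$

Let $\mathcal L_F^\Theta P\in\mathbb S^n$ be the matrix of $x\mapsto\mathcal Q_F(P)[x,\Theta x]$.

By [15, Section 4], the pair $\sqrt\mu\,(X,u)$ solves the system

$$\Big[A-\tfrac F2C-\tfrac{4E+F^2}8I,\ C-\tfrac F2I;\ B-\tfrac F2D,\ D\Big].\tag{2.2}$$

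This is an Itô computation, valid for all real $E,F$. Applying the classical theory [22, 23] to (2.2), we find that the following are equivalent for each $\sigma\in\mathbb R$.

(a) The system is weighted $L^2$-stabilizable for $e^{\sigma s}\mu^F(s)$.

(b) $\mathcal L_F^\Theta P+\sigma P<0$ for some $\Theta$ and some $P>0$.

(c) For every $x$, some control makes $\mathbb E\int_0^\infty e^{\sigma s}\mu^F(|X|^2+|u|^2)ds$ finite.

(d) Some $P>0$ solves the algebraic Riccati equation (ARE, for short)
$$\min_u\{\mathcal Q_F(P)[x,u]+|u|^2\}+|x|^2+\sigma\langle Px,x\rangle=0,\qquad x\in\mathbb R^n.$$

Define the *margin* $\gamma(F)\in(-\infty,\infty]$ as the supremum of such $\sigma$. By (b), these properties hold exactly when $\sigma<\gamma(F)$, and $\gamma$ is lower semicontinuous.

**Lemma 2.1.** *(i) If $M>0$ and $\mathcal L_F^\Theta M+\sigma M\le0$ for some $\Theta$, then $\gamma(F)\ge\sigma$.*

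*(ii) If $M\in\mathbb S^n$ has a positive eigenvalue and $\mathcal Q_F(M)[x,u]+\sigma\langle Mx,x\rangle\ge0$ for all $(x,u)$, then $\gamma(F)\le\sigma$.*

*Proof.* Part (i) follows from (b). In (ii), suppose that $\gamma(F)>\sigma$ and use the feedback given by (a). Then $s\mapsto\mathbb E[e^{\sigma s}\mu^F\langle MX,X\rangle]$ is nondecreasing and integrable on $[0,\infty)$. This is impossible when $\langle Mx,x\rangle>0$. ∎

Call $(P,\Theta)$ a *Lyapunov pair at $F$* if $P>0$ and $\mathcal L_F^\Theta P<0$. It remains a Lyapunov pair at all nearby points. In the variables $\Sigma=P^{-1}$ and $U=\Theta P^{-1}$, the matrix $\Sigma(\mathcal L_F^\Theta P)\Sigma$ is an affine function plus the matrix convex function $(C\Sigma+DU)^\top\Sigma^{-1}(C\Sigma+DU)$. In these variables, the Lyapunov pairs at $F$ therefore form a convex set. Consequently, locally defined smooth families of Lyapunov pairs can be patched by a partition of unity.

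Next, fix $F_*\in(F_0,F_1)$, and put

$$\ell_0=F_*-F_0,\qquad\ell_1=F_1-F_*,\qquad b=\frac{E_1-E_0}{F_1-F_0}+\frac{F_0+F_1}2,\qquad\chi(s)=-bs-W(s).$$

Then $\mu^{F_*+p}=\mu^{F_*}e^{p\chi}$. Multiplying $(X,u)$ by $\sqrt{\mu^{F_*}}$ preserves the costs, the feedback gains, the forms $\mathcal Q_{F_*+p}$ and the margins $\gamma(F_*+p)$. In all proofs we may thus assume

$$F_*=0,\qquad\mu^p=e^{p\chi},\qquad\mu_0=e^{-\ell_0\chi},\qquad\mu_1=e^{\ell_1\chi},\qquad E(p)=bp-\tfrac12p^2.\tag{2.3}$$

Let $S(s,y)\in\mathbb R$ and $M(s,y)\in\mathbb S^n$ be smooth, and evaluate them at $(s,y+\chi(s))$. By Itô's formula, $e^{S-\delta s}\langle MX,X\rangle$ has drift $e^{S-\delta s}\mathcal D[X,u]$, where

$$\mathcal D[x,u]=\mathcal Q_p(M)[x,u]+\mathcal Q_p'(M_y)[x,u]+\Big\langle\big[M_s+\tfrac12M_{yy}+(S_s-\delta+\tfrac12\omega)M\big]x,x\Big\rangle.\tag{2.4}$$

Here $p=S_y$, $\omega=S_{yy}$ and $\mathcal Q'_p=\partial_p\mathcal Q_p$.

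Suppose that $M\ge0$, that $S\ge\max\{-\ell_0y,\ell_1y\}$, and that $\mathcal D[x,\Theta(s,y)x]\le-\varrho|x|^2$ for a bounded gain $\Theta$ and a constant $\varrho>0$. By localization and monotone convergence, the feedback $u=\Theta(s,y+\chi(s))X$ then satisfies

$$e^{-\ell_0y}J_0^{\delta,T}+e^{\ell_1y}J_1^{\delta,T}\le K\varrho^{-1}e^{S(0,y)}\langle M(0,y)x,x\rangle,\tag{2.5}$$

where $K$ depends only on $f_0,f_1$ and the bound for $\Theta$. This locates the threshold.

**Proposition 2.2.** *Let (H1) hold. Then $V^{\delta,\infty}(x)<\infty$ for all $x$ if and only if $\delta+\min_{[F_0,F_1]}\gamma>0$.*

*Proof.* Adding $\delta$ to $E_0,E_1$ adds $\delta$ to $\gamma$, so we may take $\delta=0$. Necessity follows from (c), since $\mu^F\le\mu_0+\mu_1$.

For sufficiency, take a smooth family $(P(p),\Theta(p))$ of Lyapunov pairs on $[-\ell_0,\ell_1]$. Set
$$S=k\log(e^{-\ell_0y/k}+e^{\ell_1y/k}),\qquad M=P(S_y).$$
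Then $p\in(-\ell_0,\ell_1)$ and $\omega=(p+\ell_0)(\ell_1-p)/k$. Hence $\omega$, $M_y$ and $M_{yy}$ are $O(1/k)$. For large $k$ we get $\mathcal D[x,\Theta(p)x]\le-|x|^2/K$, and (2.5) applies. ∎

We now introduce the case to be studied.

**(H2)** $\gamma\ge0$ on $[F_0,F_1]$, and $\gamma(F_*)=0$ for some $F_*\in(F_0,F_1)$.

The value $0$ only fixes the origin of $\delta$. The real assumption is that $\gamma$ has a finite minimum at an interior point. From now on, (2.3) refers to this $F_*$.

**Remark 2.3.** Consider a single cost with threshold $\delta=0$. Its infinite horizon value is given by the stabilizing solution of an ARE, so it is a semialgebraic function of $\delta>0$. It is therefore $O(\delta^{-j})$ for some $j$. Taking $\delta=1/T$ shows that the value at $\delta=0$ on $[0,T]$ is $O(T^j)$. The same holds for two costs with $F_0=F_1$, since one weight then dominates the other. Thus (1.4) is caused by the term $FZ$ in the BSDE.

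## 3 An Expansion at the Critical Weight

The next hypothesis says that the ARE with zero running cost has a regular solution at $F_*$.

**(H3)** There are $P_0\ge0$ and $\Theta_0$ such that $R_0=D^\top P_0D>0$ and
$$\mathcal Q_{F_*}(P_0)[x,u]=\langle R_0(u-\Theta_0x),u-\Theta_0x\rangle.$$
The operator $\mathcal L=\mathcal L_{F_*}^{\Theta_0}$ on $\mathbb S^n$ has no eigenvalue with positive real part, and its eigenvalue $0$ is algebraically simple.

The matrix $P_0$ may be singular. We assume (2.3), and choose coordinates in which $P_0$ is an orthogonal projection. With $A_*=A+B\Theta_0$ and $C_*=C+D\Theta_0$, write

$$\mathcal LP=PA_*+A_*^\top P+C_*^\top PC_*,\qquad\mathcal L_1P=-PC_*-C_*^\top P-bP,\qquad\mathcal NP=B^\top P+D^\top PC_*.$$

Then

$$\begin{aligned}\mathcal Q_p(P)[x,\Theta_0x+e]={}&\big\langle(\mathcal LP+p\mathcal L_1P+\tfrac{p^2}2P)x,x\big\rangle\\&+2\langle(\mathcal NP-pD^\top P)x,e\rangle+\langle D^\top PDe,e\rangle.\end{aligned}\tag{3.1}$$

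In particular, $\mathcal LP_0=0$ and $\mathcal NP_0=0$. We shall use the following fact twice:

$$P\ge0,\quad\mathcal LP=\sigma P\quad\Longrightarrow\quad\ker P\text{ is invariant under }A_*\text{ and }C_*.\tag{3.2}$$

Indeed, if $Px=0$, then $0=\langle(\mathcal LP)x,x\rangle=\langle PC_*x,C_*x\rangle$. So $PC_*x=0$, and then $PA_*x=(\mathcal LP)x=0$.

It follows that $\mathcal L$ and $\mathcal L_1$ preserve the space $\mathbb S_0=\{P\in\mathbb S^n:P=P_0PP_0\}$.

By (H3), the resolvent of $\mathcal L$ has a simple pole at $0$. Thus, as $\varepsilon\downarrow0$,

$$(\varepsilon-\mathcal L)^{-1}P=\int_0^\infty e^{-\varepsilon s}e^{s\mathcal L}P\,ds=\frac{\phi(P)}\varepsilon P_0+\mathcal RP+O(\varepsilon).\tag{3.3}$$

This defines a linear functional $\phi$ and a linear operator $\mathcal R$, which preserves $\mathbb S_0$. They satisfy

$$\phi(P_0)=1,\qquad\phi(\mathcal LP)=0,\qquad\mathcal L\mathcal RP+P=\phi(P)P_0.\tag{3.4}$$

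We have $e^{s\mathcal L}P=\mathbb E[\Psi(s)^\top P\Psi(s)]$, where $\Psi$ is the fundamental matrix of $[A_*,C_*]$. Hence $\phi(P)\ge0$ for $P\ge0$. Now define

$$\begin{gathered}P_1=\mathcal R\mathcal L_1P_0,\qquad H=\mathcal L_1P_1+\tfrac12P_0,\qquad N=\mathcal NP_1-D^\top P_0,\qquad G=N^\top R_0^{-1}N,\\ \nu=2\phi(H),\qquad\kappa=2\phi(G-H).\end{gathered}\tag{3.5}$$

These are the constants in (1.4); they do not depend on the choice of coordinates. We also need

$$\begin{gathered}\beta=\phi(\mathcal L_1P_0),\qquad\theta=\phi(I)\ge1,\qquad\Theta_1=-R_0^{-1}N,\\ P_2=\mathcal RH,\qquad P_3=\mathcal R(H-G),\qquad P_4=\mathcal RI+K_0P_0.\end{gathered}$$

Here $K_0$ is chosen so that $P_4>0$. This is possible by (3.3), because $(\varepsilon-\mathcal L)^{-1}I\ge(1-\mathcal L)^{-1}I>0$ for $0<\varepsilon\le1$. Our test matrices have the form

$$M=P_0+pP_1+\omega P_2+p^2P_3+\rho P_4.\tag{3.6}$$

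Since $N$ vanishes on $\ker P_0$, we have $P_1,P_2,P_3\in\mathbb S_0$. Therefore

$$M\ge\tfrac12P_0+\rho P_4>0\qquad\text{if }\rho>0\text{ and }p,\omega\text{ are small}.\tag{3.7}$$

The following computation reduces the matrix expression (2.4) to a scalar one.

**Lemma 3.1.** *Let (H1) and (H3) hold, and let $0<h\le1$. Suppose that $p=O(h)$ and $\omega,\rho,\sigma=O(h^2)$. Let $M$ be given by (3.6), and let $M'=\omega P_1+O(h^3)$ and $M''=O(h^3)$ be symmetric. Then, for $u=(\Theta_0+p\Theta_1)x+w$,*

$$\begin{aligned}&\mathcal Q_p(M)[x,u]+\mathcal Q_p'(M')[x,u]+\big\langle[M''+(\sigma+\tfrac\omega2)M]x,x\big\rangle\\&\quad=\big(\sigma+\beta p+\tfrac\nu2\omega-\tfrac\kappa2p^2+\theta\rho\big)\langle P_0x,x\rangle-\rho|x|^2+\langle R_0w,w\rangle+O(h^3|x|^2+h|w|^2).\end{aligned}$$

*The implied constant depends only on the data and on the implied constants in the assumptions.*

*Proof.* Put $e=u-\Theta_0x$ and use (3.1). Up to $O(h^3)$, the part quadratic in $x$ has the matrix

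$$p(\mathcal LP_1+\mathcal L_1P_0)+\omega(\mathcal LP_2+H)+p^2(\mathcal LP_3+H)+\rho\mathcal LP_4+\sigma P_0.$$

By (3.4), this equals $(\sigma+\beta p+\frac\nu2\omega-\frac\kappa2p^2+\theta\rho)P_0-\rho I+p^2G$. The remaining terms are

$$2p\langle Nx,e\rangle+\langle R_0e,e\rangle+O(h^2|x||e|+h|e|^2).$$

Finally, $p^2\langle Gx,x\rangle+2p\langle Nx,e\rangle+\langle R_0e,e\rangle=\langle R_0w,w\rangle$. The error has the stated form because $|e|\le Kh|x|+|w|$ and $h^2|x||w|\le h^3|x|^2+h|w|^2$. ∎

We next identify $\kappa$ as the curvature of the margin, and show that $\nu$ is a mean square.

**Proposition 3.2.** *Let (H1)–(H3) hold. Then $\beta=0$ and*
$$\gamma(F_*+p)=\tfrac\kappa2p^2+o(p^2).\tag{3.8}$$
*Put $\bar C=P_0C_*$ and $\Xi=P_0-(P_1\bar C-\bar CP_1)$, and let $\Lambda$ be the orthogonal projection onto the range of $P_0D$. Then $\Xi\ne0$ and*
$$\nu=\phi(\Xi^\top\Xi),\qquad\kappa=\phi\big(\Xi^\top(2\Lambda-I)\Xi\big).\tag{3.9}$$
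*In particular, $|\kappa|\le\nu$.*

*Proof.* Use Lemma 3.1 with $h=|p|$, $\omega=0$ and $M'=M''=0$. If $\beta\ne0$, take $\rho=\sigma=-p^2$ and a small $p$ with $\beta p>0$. The form is then nonnegative. Lemma 2.1(ii) gives $\gamma(p)\le-p^2$, contrary to (H2). So $\beta=0$.

Now fix $\eta>0$, and take $\rho=\pm\eta p^2$ and $\sigma=\frac\kappa2p^2-\theta\rho$. For small $p$, the sign $+$ gives $\gamma(p)\ge\sigma$, by Lemma 2.1(i) with $w=0$ and (3.7). The sign $-$ gives $\gamma(p)\le\sigma$, by Lemma 2.1(ii). This proves (3.8).

On $\mathbb S_0$ we may replace $A_*,C_*$ by $\bar A=P_0A_*$ and $\bar C$. By (3.2), $\bar A=\bar AP_0$ and $\bar C=\bar CP_0$. Also $\bar A+\bar A^\top+\bar C^\top\bar C=0$. With $U=P_1\bar C-\bar CP_1$, expansion gives Lindblad's identity [16]

$$\mathcal L(P_1^2)-P_1(\mathcal LP_1)-(\mathcal LP_1)P_1=U^\top U.$$

Since $\beta=0$, we have $\mathcal LP_1=\bar C+\bar C^\top+bP_0$. Substitution yields

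$$\Xi^\top\Xi=P_0-U-U^\top+U^\top U=2H+\mathcal L(P_1^2).$$

Applying $\phi$ gives the formula for $\nu$. From $\mathcal NP_0=0$ we get $B^\top P_1=-D^\top\bar CP_1$, and hence $N=-(P_0D)^\top\Xi$. So $G=\Xi^\top\Lambda\Xi$, which gives the formula for $\kappa$. Finally, a commutator has zero trace, so $\operatorname{tr}\Xi=\operatorname{rank}P_0>0$. ∎

Our last hypothesis is that the minimum of the margin is unique and nondegenerate.

**(H4)** $\kappa>0$, and $F_*$ is the only zero of $\gamma$ in $[F_0,F_1]$.

## 4 The Blow-Up Law

Let (H1)–(H4) hold. Then $\nu\ge\kappa>0$. Put

$$g=\frac{\ell_0\ell_1}{\ell_0+\ell_1},\qquad c=\frac{\pi g\nu}{\sqrt{2\kappa}}.$$

For $\lambda>0$ and $\delta\ge0$, we consider positive functions $v(\cdot)$ satisfying

$$\dot v(s)=\delta-\frac{\lambda^2c^2}{v(s)^2}\le0.\tag{4.1}$$

Along such a function, both $\delta$ and $|\dot v|$ are at most $\lambda^2c^2/v^2$. We show that $e^{v(0)}$ is essentially a lower bound for the value if $\lambda<1$, and an upper bound if $\lambda>1$.

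**Proposition 4.1.** *Let (H1)–(H4) hold, $0<\lambda<1$ and $P_0x\ne0$. There are $v_0,K>0$ with the following property. If $T<\infty$ and $v$ satisfies (4.1) on $[0,T]$ with $v(T)=v_0$, then for every control and every $y\in\mathbb R$,*

$$e^{-\ell_0y}(1+J_0^{\delta,T})+e^{\ell_1y}(1+J_1^{\delta,T})\ge e^{v(0)}/K.\tag{4.2}$$

*Proof.* The interval $\mathcal I=(-1/\ell_0,1/\ell_1)$ has length $1/g$; let $z_0$ be its midpoint. We may assume that $y/v(0)\in\mathcal I$ and that both costs are finite, since otherwise (4.2) is trivial. Fix $\lambda'\in(\lambda,1)$ and set

$$\psi(z)=-\frac\nu\kappa\log\cos\big(\lambda'\pi g(z-z_0)\big).$$

This function is smooth and nonnegative near $\overline{\mathcal I}$, and

$$\tfrac\nu2\psi''-\tfrac\kappa2(\psi')^2=(\lambda'c)^2.$$

On the region $\{(s,y):y/v(s)\in\overline{\mathcal I}\}$, put $S=v+\psi(y/v)$ and $h=1/v$. Then

$$p=h\psi',\qquad\omega=h^2\psi'',\qquad S_s-\delta=-\lambda^2c^2h^2+O(h^3).$$

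Define $M$ by (3.6) with $\rho=-\eta h^2$, where $\theta\eta=(\lambda'^2-\lambda^2)c^2$. Each derivative in $y$ gains a factor $h$, and each derivative in $s$ gains a factor $h|\dot v|=O(h^3)$. Thus $M_y=\omega P_1+O(h^3)$ and $M_s,M_{yy}=O(h^3)$. In Lemma 3.1, with $\sigma=S_s-\delta$, the coefficient of $\langle P_0x,x\rangle$ is $O(h^3)$. Therefore

$$\mathcal D[X,u]\ge(\eta h^2-Kh^3)|X|^2+\langle R_0w,w\rangle-Kh|w|^2\ge0$$

if $v_0$ is large. We also take $v_0$ so large that $\langle Mx,x\rangle\ge\frac12\langle P_0x,x\rangle$ on the region, for the given $x$.

Let $\tau$ be the minimum of $T$ and the first exit time of $(y+\chi(s))/v(s)$ from $\mathcal I$. Since $\mu_0+\mu_1\ge1$, finiteness of the costs gives $\mathbb E\int_0^T|u|^2ds<\infty$, and so $\mathbb E\sup_{[0,T]}|X|^2<\infty$. Hence $e^{S-\delta s}\langle MX,X\rangle$, stopped at $\tau$, is a true submartingale. It follows that

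$$e^{v(0)}\le K\,\mathbb E\big[e^{v(\tau)-\delta\tau}|X(\tau)|^2\big].$$

If $\tau<T$, then $e^{v(\tau)}$ equals one of $e^{-\ell_0y}\mu_0(\tau)$ and $e^{\ell_1y}\mu_1(\tau)$. If $\tau=T$, then $v(\tau)=v_0$, and one of these two numbers is at least $1$. In both cases

$$e^{v(\tau)}\le e^{v_0}\big[e^{-\ell_0y}\mu_0(\tau)+e^{\ell_1y}\mu_1(\tau)\big].$$

Finally, $\mathcal Q_{F_i}(I)\le Kf_i$. Itô's formula and Fatou's lemma therefore give $\mathbb E[e^{-\delta\tau}\mu_i(\tau)|X(\tau)|^2]\le|x|^2+KJ_i^{\delta,T}$. These three inequalities imply (4.2). ∎

The upper bound needs a test function on the whole line, whose slope runs from $-\ell_0$ to $\ell_1$. We build it through its Legendre transform.

**Proposition 4.2.** *Let (H1)–(H4) hold and $\lambda>1$. There are $v_0,K>0$ with the following property. If $T\le\infty$, if $v\ge v_0$ satisfies (4.1) on $[0,T)$, and if $-v(0)/\ell_0\le y\le v(0)/\ell_1$, then some feedback $u=\Theta(s,W(s))X$ with bounded gain satisfies*

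$$e^{-\ell_0y}J_0^{\delta,T}+e^{\ell_1y}J_1^{\delta,T}\le v(0)^Ke^{v(0)}|x|^2,\qquad x\in\mathbb R^n.\tag{4.3}$$

*Proof.* Set

$$a=\frac{\lambda\nu}\kappa,\qquad\eta=\frac\kappa{2\theta}\Big(1-\frac1\lambda\Big),\qquad\varepsilon(s)=\frac{\pi ag}{v(s)}.$$

Then $\varepsilon$ is nondecreasing, and

$$\dot v-\delta=-\tfrac\kappa2\varepsilon^2,\qquad\delta,\dot v=O(\varepsilon^2),\qquad\dot\varepsilon=-\frac{\varepsilon^2\dot v}{\pi ag},\qquad\frac\nu{2a}+\theta\eta=\frac\kappa2.\tag{4.4}$$

We take $v_0$ so large that $\varepsilon\le1$. Below we choose a radius $r$, then a number $k$, and then enlarge $v_0$, in this order.

*Step 1: the gains.* Use (3.7) and Lemma 3.1 with $\omega=\sigma=0$, $\rho=\eta p^2$ and $w=0$. They show that

$$\bar P(p)=P_0+pP_1+p^2(P_3+\eta P_4),\qquad\bar\Theta(p)=\Theta_0+p\Theta_1$$

is a Lyapunov pair at $p$ for $0<|p|\le2r_0$, for some $r_0<\frac12\min\{\ell_0,\ell_1\}$. By (H4) and patching, we obtain smooth $\bar P,\bar\Theta$ on $[-\ell_0,\ell_1]$ which keep this form for $|p|\le r_0$ and are a Lyapunov pair at every $p\ne0$.

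*Step 2: the exponent.* For $k\ge1$ and $p\in(-\ell_0,\ell_1)$, put $h=\sqrt{p^2+\varepsilon^2}$ and

$$\frac1{\omega(p,\varepsilon)}=\frac a{h^2}+\frac k{(p+\ell_0)(\ell_1-p)}.\tag{4.5}$$

The Green function of the interval is

$$\Gamma(p,q)=\frac{(\ell_0+p\wedge q)(\ell_1-p\vee q)}{\ell_0+\ell_1}.$$

It is $1$-Lipschitz in each variable, and $\Gamma(0,0)=g$. Define

$$\Phi(p,\varepsilon)=\int_{-\ell_0}^{\ell_1}\frac{\Gamma(p,q)}{\omega(q,\varepsilon)}dq,\qquad S(s,y)=\max_{-\ell_0\le p\le\ell_1}\big[py+\Phi(p,\varepsilon(s))\big].$$

The function $\Phi$ is continuous in $p$ and vanishes at both ends, so $S\ge\max\{-\ell_0y,\ell_1y\}$. Moreover, $\Phi_{pp}=-1/\omega$, and $\Phi_p$ runs from $+\infty$ to $-\infty$. The maximizer is therefore the unique solution $p$ of $y=-\Phi_p$. Thus $S$ is smooth, and

$$S_y=p,\qquad S_{yy}=\omega,\qquad S_s=\dot\varepsilon\,\Phi_\varepsilon,\qquad p_s=\omega\,\dot\varepsilon\,\Phi_{p\varepsilon}.$$

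The derivative

$$\Phi_\varepsilon=-a\int_{-\ell_0}^{\ell_1}\Gamma(p,q)\frac{2\varepsilon}{(q^2+\varepsilon^2)^2}dq$$

does not involve $k$. The kernel $2\varepsilon/(q^2+\varepsilon^2)^2$ has integral $\pi/\varepsilon^2+O(\varepsilon)$ over the interval, and first absolute moment at most $2/\varepsilon$. Hence $\Phi_\varepsilon=-\pi ag\,\varepsilon^{-2}(1+O(h))$ and $|\Phi_{p\varepsilon}|\le\pi a/\varepsilon^2$. By (4.4), uniformly in $k$,

$$S_s=\dot v\,(1+O(h)),\qquad p_s=O(\omega\varepsilon^2).\tag{4.6}$$

We take $M=\bar P(p)+\omega P_2+\eta\varepsilon^2P_4$ and the gain $\bar\Theta(p)$.

*Step 3: small $p$.* For $|p|\le r_0$, the matrix $M$ has the form (3.6) with $\rho=\eta h^2$. For $j\le2$, the derivatives of order $j$ in $(p,\varepsilon)$ of each summand in (4.5) are bounded by $Kh^{-j}$ times that summand, with $K$ independent of $k$. The same property holds for the sum, and hence for its reciprocal. Since $0<\omega\le h^2/a$, we get $\partial^j\omega=O(h^{2-j})$ uniformly in $k$.

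Thus $\partial_pM=P_1+O(h)$, $\partial_p^2M=O(1)$ and $\partial_\varepsilon M=O(h)$. Using $\partial_y=\omega\partial_p$ and (4.6), we obtain

$$M_y=\omega P_1+O(h^3),\qquad M_s,\ M_{yy}=O(h^3).$$

By (4.4) and (4.6),

$$S_s-\delta+\tfrac\nu2\omega-\tfrac\kappa2p^2+\theta\rho\le-\tfrac\kappa2\varepsilon^2+\tfrac\kappa2h^2-\tfrac\kappa2p^2+Kh^3=Kh^3.$$

Lemma 3.1 with $w=0$ and (3.7) now give an $r\in(0,r_0]$, independent of $k$, such that

$$M>0,\qquad\mathcal D[x,\bar\Theta(p)x]\le-\tfrac\eta2\varepsilon^2|x|^2\tag{4.7}$$

whenever $|p|\le r$ and $\varepsilon\le r$.

*Step 4: the remaining $p$.* For $|p|\ge r$, write

$$\omega=\frac1k\cdot\frac{h^2(p+\ell_0)(\ell_1-p)}{h^2+a(p+\ell_0)(\ell_1-p)/k}.$$

So $\omega$ and its first two derivatives are $O(1/k)$, with constants depending on $r$. Hence $M-\bar P(p)$, $M_y$, $M_{yy}$, $M_s$, $S_s$, $\omega$ and $\delta$ are all $O(k^{-1}+\varepsilon^2)$. Therefore

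$$\mathcal D[x,\bar\Theta(p)x]=\big\langle(\mathcal L_p^{\bar\Theta(p)}\bar P(p))x,x\big\rangle+O(k^{-1}+\varepsilon^2)|x|^2.$$

On the compact set $[-\ell_0,\ell_1]\setminus(-r,r)$, the matrices $\bar P$ and $-\mathcal L_p^{\bar\Theta}\bar P$ are uniformly positive definite. Choosing $k$ and then $v_0$ large, we obtain (4.7) everywhere.

*Step 5: the cost.* Apply (2.5) with $\varrho=\frac\eta2\varepsilon(0)^2$. The left side of (4.3) is at most $Kv(0)^2e^{S(0,y)}|x|^2$.

To bound $\Phi$, use $\Gamma(p,q)\le\Gamma(p,0)+|q|$ on the first summand of (4.5), and $\Gamma(p,q)\le\Gamma(q,q)$ on the second. This gives

$$\Phi(p,\varepsilon)\le\frac vg\Gamma(p,0)+K\log v+k.$$

At $s=0$, the function $py+v\Gamma(p,0)/g$ is affine on each side of $p=0$. Its values at $-\ell_0,0,\ell_1$ are $-\ell_0y,\ v(0),\ \ell_1y$, none of which exceeds $v(0)$. Hence $S(0,y)\le v(0)+K\log v(0)$, and (4.3) follows. ∎

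It remains to solve (4.1). For $\delta\ge0$ and $T<\infty$, define $\Upsilon_c(\delta,T)\in(0,c/\sqrt\delta)$ by

$$\int_0^{\Upsilon_c(\delta,T)}\frac{z^2\,dz}{c^2-\delta z^2}=T,\tag{4.8}$$

and put $\Upsilon_c(\delta,\infty)=c/\sqrt\delta$. Note that $\Upsilon_c(0,T)=(3c^2T)^{1/3}$. We call *the critical limit* the limit $0<\delta+1/T\to0$, with $\delta\ge0$ and $T\le\infty$. In this limit $\Upsilon_c\to\infty$.

**Theorem 4.3.** *Let (H1)–(H4) hold and $P_0x\ne0$. Then, in the critical limit,*

$$\frac{\log V^{\delta,T}(x)}{\Upsilon_c(\delta,T)}\longrightarrow1.$$

*In particular, (1.4) holds.*

*Proof.* Write $\Upsilon(t)=\Upsilon_c(\delta,t)$, so that $\Upsilon'=c^2/\Upsilon^2-\delta>0$. Fix a positive $\lambda\ne1$, and take $v_0$ from Proposition 4.1 or 4.2. For small $\delta$ there is a $t_0$, bounded uniformly in $\delta$, with $\lambda\Upsilon(t_0)=v_0$. For $T<\infty$, the function

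$$v(s)=\lambda\Upsilon\Big(t_0+\frac{T-s}\lambda\Big)\tag{4.9}$$

satisfies (4.1) and $v(T)=v_0$. We use the two propositions with $y=0$.

If $\lambda<1$, then $v(0)\ge\lambda\Upsilon(T)$. Hence $\log(2+V^{\delta,T})\ge\lambda\Upsilon(T)-K$. By monotonicity in $T$, this also holds for $T=\infty$.

If $\lambda>1$, then $v(0)\le\lambda\Upsilon(T)$ as soon as $T(1-1/\lambda)\ge t_0$. Hence $\log V^{\delta,T}\le\lambda\Upsilon(T)+K\log\Upsilon(T)$. For $T=\infty$, the constant function $v=\lambda c/\sqrt\delta$ gives the same bound.

Pass to the critical limit, and then let $\lambda\to1$. ∎

## 5 A Reduction

We now drop (H3)–(H4). We show that every system with an interior threshold has a quotient which satisfies them. A pair of real $d\times d$ matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^d$. We first recall a form of the Perron–Frobenius theorem.

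**Lemma 5.1.** *Let $(A_*,C_*)$ be irreducible, and let $\mathcal LP=PA_*+A_*^\top P+C_*^\top PC_*$. The spectral abscissa of $\mathcal L$ is an algebraically simple eigenvalue. Both $\mathcal L$ and its adjoint have a positive definite eigenvector for it.*

*Proof.* The semigroup $e^{s\mathcal L}$ preserves the positive semidefinite cone. So the spectral abscissa is an eigenvalue with an eigenvector $P$ in that cone [20]. By (3.2) and irreducibility, $P>0$. The transposed pair is also irreducible, and gives an eigenvector $\Sigma>0$ of the adjoint.

If $P'$ is another eigenvector, then $P'-tP$ is positive semidefinite and singular for some real $t$. By (3.2), it vanishes. Finally, $\operatorname{tr}(\Sigma P)>0$ excludes a Jordan block. ∎

**Proposition 5.2.** *Let (H1)–(H2) and (2.3) hold. There are $d\ge1$, a surjective $L\in\mathbb R^{d\times n}$ and an irreducible pair $(\hat A,\hat B)$ such that*

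$$L(Ax+Bu)=\hat ALx+\hat BL(Cx+Du)\qquad\text{for all }(x,u).\tag{5.1}$$

*With the same weights, the system $[\hat A,0;\hat B,I]$ satisfies (H2)–(H4) with $P_0=I$. Its constants satisfy $\hat\kappa=\hat\nu>0$.*

*Proof. Step 1: a nonnegative form.* For $\delta>0$, let $P_\delta>0$ solve the ARE (d) at $F=0$ with $\sigma=-\delta$. The minimizing gain $\Theta$ satisfies $\mathcal L_0^\Theta P_\delta\le\delta P_\delta-I$. Since $\gamma(0)=0$, property (b) forces $\|P_\delta\|\ge1/\delta$. A limit point $P$ of $P_\delta/\|P_\delta\|$, as $\delta\downarrow0$, therefore satisfies $P\ge0$, $P\ne0$ and $\mathcal Q_0(P)\ge0$.

*Step 2: the quotient.* Write $P=L^\top L$ with $L$ surjective. For $z=(x,u)$, put

$$\mathsf Xz=Lx,\qquad\mathsf Az=L(Ax+Bu),\qquad\mathsf Cz=L(Cx+Du).$$

Then $q(z)=2\langle\mathsf Xz,\mathsf Az\rangle+|\mathsf Cz|^2\ge0$. Minimizing $q$ on the fibres of $\mathsf X$, we obtain a linear right inverse $\mathsf J$ of $\mathsf X$ whose range is $q$-orthogonal to $\ker\mathsf X$. Set

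$$\hat B=-(\mathsf{CJ})^\top,\qquad\hat A=\mathsf{AJ}+\hat B\hat B^\top.$$

The orthogonality says that $\mathsf A=\hat B\mathsf C$ on $\ker\mathsf X$. Hence $\mathsf A=\hat A\mathsf X+\hat B\mathsf C$ holds on $\ker\mathsf X$, and by definition it holds on the range of $\mathsf J$. This is (5.1). Also, $q\circ\mathsf J\ge0$ reads

$$\Delta:=\hat A+\hat A^\top-\hat B\hat B^\top\ge0.$$

Let the columns of $U$ be an orthonormal basis of a minimal nonzero subspace invariant under $\hat A^\top$ and $\hat B^\top$. Then $U^\top\hat A=A_1U^\top$ and $U^\top\hat B=B_1U^\top$ for an irreducible pair $(A_1,B_1)$. Replacing $(L,\hat A,\hat B)$ by $(U^\top L,A_1,B_1)$ preserves (5.1), and replaces $\Delta$ by $U^\top\Delta U\ge0$.

*Step 3: the margin of the quotient.* By (5.1), $(LX,L(CX+Du))$ is a state-control pair of $[\hat A,0;\hat B,I]$. By (c), the margin $\hat\gamma$ of this system satisfies $\hat\gamma\ge\gamma\ge0$ on $[-\ell_0,\ell_1]$. Define

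$$\mathcal M_p\Sigma=-\hat A\Sigma-\Sigma\hat A^\top+(\hat B-pI)\Sigma(\hat B-pI)^\top+(bp-\tfrac12p^2)\Sigma.$$

Lemma 5.1 applies to this operator. For $\Sigma>0$, completing the square in the form (2.1) of the quotient gives

$$\min_\zeta\hat{\mathcal Q}_p(\Sigma^{-1})[\xi,\zeta]=-\big\langle(\mathcal M_p\Sigma)\Sigma^{-1}\xi,\Sigma^{-1}\xi\big\rangle.$$

Take for $\Sigma$ the positive definite eigenvector of $\mathcal M_p$. The two parts of Lemma 2.1 then show that $\hat\gamma(p)$ is the spectral abscissa of $\mathcal M_p$.

Now $\mathcal M_0I=-\Delta$. Pairing with the eigenvector $\Sigma'>0$ of the adjoint gives

$$0\le\hat\gamma(0)\operatorname{tr}\Sigma'=-\operatorname{tr}(\Sigma'\Delta)\le0.$$

Thus $\hat\gamma(0)=0$ and $\Delta=0$. In particular, the quotient satisfies (H2).

*Step 4: nondegeneracy.* Since $\Delta=0$, we have $\hat{\mathcal Q}_0(I)[\xi,\zeta]=|\zeta+\hat B^\top\xi|^2$. Take $P_0=I$ and $\Theta_0=-\hat B^\top$. The closed-loop matrices are $A_*=-\hat A^\top$ and $C_*=-\hat B^\top$, so $\mathcal L=\mathcal M_0$. Lemma 5.1 gives (H3), and shows that $\phi$ is positive on nonzero positive semidefinite matrices. In (3.9) we have $\Lambda=I$ and $\Xi\ne0$. Hence $\hat\kappa=\hat\nu>0$.

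Finally, $\mathcal M_p=\mathcal L-p\mathcal L_1+\frac12p^2=\mathcal L_{-p}^{\Theta_0}$. Therefore

$$\hat\gamma(p)=\lim_{s\to\infty}\frac1s\log\mathbb E\big[e^{-p\chi(s)}\operatorname{tr}(\Psi(s)^\top\Psi(s))\big],$$

which is convex in $p$ by Hölder's inequality. Together with (3.8), this shows that $0$ is the only zero of $\hat\gamma$. So (H4) holds. ∎

From this we obtain the general result.

**Theorem 5.3.** *Let (H1)–(H2) hold.*

*(i) $V^{\delta,\infty}$ is finite for every $\delta>0$. There are $\hat c>0$ and a proper subspace of $\mathbb R^n$ such that, for every $x$ outside this subspace,*
$$\liminf\frac{\log V^{\delta,T}(x)}{\Upsilon_{\hat c}(\delta,T)}\ge1$$
*in the critical limit.*

*(ii) Suppose also that $m=n$, that $D$ is invertible, and that $(A-BD^{-1}C,\,BD^{-1})$ is irreducible. Then $\gamma''(F_*)>0$. For every $x\ne0$, the ratio in (i) tends to $1$, with $\hat c=\pi g\sqrt{\gamma''(F_*)/2}$.*

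*Proof.* Finiteness is Proposition 2.2. Let $\hat V$ be the value (1.3) of the quotient, with both running costs equal to $|\xi|^2+|\zeta|^2$. Since the $f_i$ are positive definite,

$$\hat V^{\delta,T}(Lx)\le KV^{\delta,T}(x).\tag{5.2}$$

Theorem 4.3, applied to the quotient, proves (i) for $x\notin\ker L$, with $\hat c=\pi g\sqrt{\hat\kappa/2}$.

In (ii), the transformation (2.2) adds a multiple of $I$ to $BD^{-1}$, and a linear combination of $I$ and $BD^{-1}$ to $A-BD^{-1}C$. So it preserves irreducibility. By (5.1),

$$L(A-BD^{-1}C)=\hat AL,\qquad LBD^{-1}=\hat BL.$$

Thus $\ker L$ is a proper common invariant subspace, and $L$ is invertible. The map $(x,u)\mapsto(Lx,L(Cx+Du))$ is then a bijection. Hence the reverse of (5.2) also holds, and $\gamma=\hat\gamma$. This function is smooth, being a simple eigenvalue of $\mathcal M_p$. By (3.8), $\gamma''(F_*)=\hat\kappa$. ∎

**Example 5.4.** Let $dX=(\frac14X+u)ds+u\,dW$, with $(E_0,F_0)=(0,0)$, $(E_1,F_1)=(0,2)$ and $f_i=x^2+u^2$. The first cost is classical and the second is recursive. From (2.1) and Lemma 2.1,
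$$\gamma(F)=\tfrac12(F-1)^2.$$
Each cost alone has a finite optimal value for all $\delta>-\frac12$. A constant gain $\Theta$ makes both finite only if $\frac12\pm2\Theta+\Theta^2<\delta$, which requires $\delta>\frac12$. With general controls the sum can be made finite exactly when $\delta>0$. For $x\ne0$, Theorem 5.3(ii) gives

$$\log V^{\delta,\infty}(x)\sim\frac\pi{\sqrt{8\delta}},\qquad\log V^{0,T}(x)\sim\Big(\frac{3\pi^2T}8\Big)^{1/3}.$$

**Example 5.5.** The constants $\nu$ and $\kappa$ can differ. In (2.3), take $b=0$. Let $(A_0,C)$ be an irreducible pair of skew-symmetric matrices. Let $A=A_0+\frac12C^2$ and $B=CD$, where $D$ has rank $m>n/2$.

Then $\mathcal Q_0(I)[x,u]=|Du|^2$. By Lemma 5.1, (H3) holds with $P_0=I$, $\Theta_0=0$ and $\phi=\frac1n\operatorname{tr}$. Here $\mathcal L_1I=0$, so $\beta=0$, $P_1=0$ and $\Xi=I$. The proof of Proposition 3.2 used (H2) only to obtain $\beta=0$. Hence (3.8)–(3.9) hold, with $\nu=1$ and $\kappa=2m/n-1$. For small $\ell_0,\ell_1$, (H2) and (H4) follow, and Theorem 4.3 applies with

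$$c=\pi g\sqrt{\frac n{2(2m-n)}}.$$

## 6 An Extension

So far we have used Propositions 4.1 and 4.2 only with $y=0$. Varying $y$ gives the whole Pareto frontier on the logarithmic scale. Let $\alpha=\ell_0/(\ell_0+\ell_1)$, so that $F_*=(1-\alpha)F_0+\alpha F_1$.

**Theorem 6.1.** *Let (H1)–(H4) hold and $P_0x\ne0$. Put $a_i(u)=\log(1+J_i^{\delta,T}(x;u))$. In the critical limit, the following hold.*

*(i) $\inf_u[(1-\alpha)a_0(u)+\alpha a_1(u)]\sim\Upsilon_c(\delta,T)$.*

*(ii) If $t_0,t_1\ge0$ and $(1-\alpha)t_0+\alpha t_1=1$, there are linear feedback controls $u^{\delta,T}$, with gains depending on $(s,W(s))$, such that $a_i(u^{\delta,T})/\Upsilon_c(\delta,T)\to t_i$ for $i=0,1$.*

*Proof.* For a control with finite costs, take $y=(a_0-a_1)/(\ell_0+\ell_1)$ in (4.2). Both terms on the left then equal $\exp[(1-\alpha)a_0+\alpha a_1]$. With $v$ as in (4.9), this gives the lower bound in (i). The case $T=\infty$ follows by monotonicity, as before.

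Next, take $y=v(0)(t_0-t_1)/(\ell_0+\ell_1)$ in Proposition 4.2. Then $v(0)+\ell_0y=t_0v(0)$ and $v(0)-\ell_1y=t_1v(0)$. So $y$ lies in the permitted range, and
$$J_i^{\delta,T}\le v(0)^Ke^{t_iv(0)}|x|^2.$$
Choose $v$ as in the proof of Theorem 4.3, and let $\lambda\downarrow1$ slowly enough along the critical limit. We obtain controls with $\limsup a_i/\Upsilon_c\le t_i$ for both $i$. Together with the lower bound, this proves (i) and (ii). ∎

For instance, $J_1$ can be kept of size $e^{o(\Upsilon_c)}$. The least possible size of $J_0$ is then $\exp\big[(1+o(1))\Upsilon_c/(1-\alpha)\big]$.

## 7 Conclusions

One recursive cost can be transformed into a classical one, and its value has at most a polynomial singularity. For two costs with different coefficients $F$, every interior threshold forces growth of at least $\exp(\mathrm{const}/\sqrt\delta)$ and $\exp(\mathrm{const}\,T^{1/3})$, for initial states outside a proper subspace. Under (H3)–(H4) we determined the constant, the crossover and the Pareto frontier. All the asymptotics are logarithmic, and we have not determined the prefactors. At a degenerate interior threshold we have proved only the lower bound. Thresholds attained only at an endpoint are not treated.

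## References

[1] J. Berestycki, N. Berestycki and J. Schweinsberg, *Survival of near-critical branching Brownian motion*, J. Stat. Phys., 143 (2011), 833–854.

[2] J. Berestycki, N. Berestycki and J. Schweinsberg, *Critical branching Brownian motion with absorption: survival probability*, Probab. Theory Related Fields, 160 (2014), 489–520.

[3] É. Brunet and B. Derrida, *Shift in the velocity of a front due to a cutoff*, Phys. Rev. E, 56 (1997), 2597–2604.

[4] H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist., 23 (1952), 493–507.

[5] B. Derrida and D. Simon, *The survival probability of a branching random walk in presence of an absorbing wall*, Europhys. Lett., 78 (2007), 60006.

[6] C. A. Desoer, *Slowly varying system $\dot x=A(t)x$*, IEEE Trans. Automat. Control, 14 (1969), 780–781.

[7] D. Duffie and L. G. Epstein, *Stochastic differential utility*, Econometrica, 60 (1992), 353–394.

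[8] L. C. Evans, *The perturbed test function method for viscosity solutions of nonlinear PDE*, Proc. Roy. Soc. Edinburgh Sect. A, 111 (1989), 359–375.

[9] O. Hijab, *The adaptive LQ regulator*, arXiv:1901.04574.

[10] H. Jia, Y.-H. Ni and G. Wang, *Stabilizing rate of stochastic linear systems with multiplicative noise*, arXiv:2512.06349.

[11] E. Jouini and C. Napp, *Consensus consumer and intertemporal asset pricing with heterogeneous beliefs*, Rev. Econ. Stud., 74 (2007), 1149–1174.

[12] H. Kesten, *Branching Brownian motion with absorption*, Stoch. Proc. Appl., 7 (1978), 9–47.

[13] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966 (for the resolvent expansion (3.3)).

[14] L. Li and J. Yong, *Stochastic optimal linear quadratic controls with a recursive cost functional*, arXiv:2601.21748.

[15] L. Li and J. Yong, *Stochastic optimal linear quadratic controls with a recursive cost functional in infinite horizon*, arXiv:2605.04275.

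[16] G. Lindblad, *On the generators of quantum dynamical semigroups*, Comm. Math. Phys., 48 (1976), 119–130.

[17] Q. Lü and Y. Wang, *A unified Kalman-type classification of controllability for linear stochastic systems*, arXiv:2610.14975.

[18] X. Ma, Y. Liu and Q. Meng, *Recursive stochastic linear-quadratic control with indefinite weights for jump-diffusion systems with random coefficients*, arXiv:2610.02530.

[19] P. Maillard and J. Schweinsberg, *Yaglom-type limit theorems for branching Brownian motion with absorption*, arXiv:2010.16133.

[20] H. Schneider and M. Vidyasagar, *Cross-positive matrices*, SIAM J. Numer. Anal., 7 (1970), 508–519.

[21] J. Sun, *Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems*, arXiv:2605.28242.

[22] J. Sun and J. Yong, *Stochastic linear quadratic optimal control problems in infinite horizon*, Appl. Math. Optim., 78 (2018), 145–183.

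[23] J. Sun and J. Yong, *Stochastic Linear-Quadratic Optimal Control Theory: Open-Loop and Closed-Loop Solutions*, Springer, 2020.
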